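# Projection onto the positive semidefinite cone from overlapping diagonal blocks: optimal error rates without a spectral gap

Claude

*Autonomous unpublished manuscript*

**MSC:** 15B48, 15A60, 65F60, 90C22

**Keywords:** Positive semidefinite cone; Projection; Banded matrices; Locality; Majorization

## Abstract

We ask how much of a sparse real symmetric matrix $A$ must be known in order to approximate given rows of its projection $A_+$ onto the positive semidefinite cone. We prove that the rows of $A$ within graph distance $d\ge3$ determine them up to an error of order $1/d$, measured in any unitarily invariant norm against the singular values of the blocks that couple consecutive distance layers. No spectral gap is assumed, and the constant is asymptotically optimal for the trace norm. Consequently, if $A$ has semi-bandwidth $b$ and $d\geq4$, projecting overlapping diagonal blocks of order at most $4(d+1)b$ gives $A_+$ with Frobenius error at most $d^{-3/2}\|A\|_F$, and with error at most $2d^{-1-1/p}\|A\|_{S_p}$ in every Schatten norm. In the worst case, no matrix of the same bandwidth improves on these bounds by more than an absolute factor. The usual argument through polynomial approximation gives only the rate $1/d$.

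---

Let $A$ be a real symmetric matrix of order $n$. The positive semidefinite matrix closest to $A$ in the Frobenius norm is

$$A_+=\frac{A+|A|}{2},\qquad |A|=\sqrt{A^2}.$$

To avoid the eigendecomposition, Francisco and Gonçalves [11] compute $A_+$ by a polynomial fixed-point iteration, with banded matrices as the intended application. Their iterates fill in and must repeatedly be reduced to tridiagonal form. Each reduction costs up to $2n^3$ flops, and they identify this as the main expense of the method.

A simpler way to control the band is to project overlapping diagonal blocks of $A$ and keep the central rows of each result. This raises the question studied here: *how far can some rows of $A_+$ move when $A$ is modified arbitrarily at a large distance from them?* We want an answer that holds for every $A$, because in a projection problem nothing keeps the eigenvalues away from zero.

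Block schemes of this kind are well known. They appear in the divide-and-conquer method of electronic structure theory [18], for which Chen and Lu [8] proved exponential accuracy under a gap assumption. The general decay bounds for spectral projectors also require a gap [2,3], and Prodan and Kohn [15] obtained algebraic estimates for particular gapless models.

The closest result that applies to all banded matrices is due to Cortinovis, Kressner and Massei [9]. They compute a function of a banded matrix from overlapping diagonal blocks and bound the error through best polynomial approximation. For semi-bandwidth $b$ and blocks of order about $db$, Bernstein's theorem on $|x|$ [5] turns this bound into $O(\|A\|_2/d)$ in the spectral norm, and hence into

$$\|X-A_+\|_F=O\big(\sqrt n\,\|A\|_2\,d^{-1}\big).\tag{1}$$

We know of no better estimate without assumptions on the spectrum. Polynomial filters of degree $d$, including the optimized ones of [13,16], cannot improve on (1) in the worst case (Section 5.3).

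We show that the block scheme is more accurate than (1) suggests. For $d\ge4$ it satisfies

$$\|X-A_+\|_F\le d^{-3/2}\,\|A\|_F,\tag{2}$$

and in the trace norm the exponent is $2$. Both exponents are optimal among all banded approximations. The bounds follow from a locality theorem that holds for every sparsity pattern and every unitarily invariant norm.

By (2), an error $\epsilon\|A\|_F$ is reached in $O(nb^2\epsilon^{-4/3})$ flops, spent on independent blocks. Hierarchical low-rank methods [14] depend more mildly on the accuracy, and we do not claim to be faster than they are. Their output, however, is neither banded nor locally determined.

Section 1 fixes the notation, and Section 2 states the algorithm. Section 3 contains the locality theorem and the error bounds, which Section 4 specializes to banded matrices. Section 5 gives the matching lower bounds, and Section 6 concludes.

## 1. Notation and preliminaries

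The singular values $\sigma_1(E)\ge\sigma_2(E)\ge\cdots$ of a matrix or linear map are extended by zeros. We write $\|E\|_{(r)}=\sum_{j\le r}\sigma_j(E)$ for the Ky Fan norms and $\|E\|_{S_p}$, $1\le p\le\infty$, for the Schatten norms. Thus $\|\cdot\|_{S_2}=\|\cdot\|_F$ and $\|\cdot\|_{S_\infty}=\|\cdot\|_2$. The conjugate $\overline E$ and the real part $\operatorname{Re}E$ are taken entrywise, so that $\|\operatorname{Re}E\|_{(r)}\le\|E\|_{(r)}$. The Moore–Penrose inverse is $E^\dagger$.

We use three classical facts [6], in which $(c_j)$ is a nonincreasing nonnegative sequence.

* **(F1)** For every $r$, $\prod_{j\le r}\sigma_j(EF)\le\prod_{j\le r}\sigma_j(E)\sigma_j(F)$.
* **(F2)** If $\prod_{j\le r}\sigma_j(E)\le\prod_{j\le r}c_j$ for all $r$, then $\|E\|_{(r)}\le\sum_{j\le r}c_j$ for all $r$.
* **(F3)** If $E$ is $n\times n$ and $\|E\|_{(r)}\le\sum_{j\le r}c_j$ for all $r$, then $\|E\|\le\|\operatorname{diag}(c_1,\dots,c_n)\|$ in every unitarily invariant norm.

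For $y>0$, the Cayley transform $S_y=(A-\mathrm iyI)^{-1}(A+\mathrm iyI)$ is unitary and satisfies $I+\operatorname{Re}S_y=2A^2(A^2+y^2I)^{-1}$. Integrating eigenvalue by eigenvalue, we obtain

$$A_+=\frac12A+\frac1{2\pi}\int_0^\infty(I+\operatorname{Re}S_y)\,dy.\tag{3}$$

The integral converges absolutely, also when $A$ is singular.

Let $G$ be any graph on $\{1,\dots,n\}$ such that $a_{ij}=0$ whenever $i\neq j$ are not adjacent. For an index set $K$, let $P_K$ be the diagonal matrix with ones in the positions of $K$ and zeros elsewhere. Given a nonempty set $J$, define its layers and neighborhoods by

$$L_k=\{i:\operatorname{dist}_G(i,J)=k\},\qquad N_k(J)=L_0\cup\dots\cup L_k,$$

and abbreviate $P_k=P_{N_k(J)}$. In particular $P_0=P_J$.

The entries of $A$ that connect $N_k(J)$ with its complement all lie in the *coupling block* $C_k=A[L_k,L_{k+1}]$, which may be empty. For an integer $d\ge3$ we put

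$$g_j=\Big(\prod_{k=1}^d\sigma_j(C_k)\Big)^{1/d},\qquad \kappa_d=\frac{2d}{\pi(d^2-4)}.\tag{4}$$

The sequence $(g_j)$ is nonincreasing. Moreover, $d\kappa_d\to2/\pi$ as $d\to\infty$, and

$$\kappa_d\le\frac{8}{3\pi d}<\frac1d\qquad\text{for } d\ge4.\tag{5}$$

## 2. Projection by overlapping blocks

The following is the row-wise form of the schemes in [9,18].

**Algorithm 2.1** *(Projection by overlapping blocks). Given a symmetric $A$, a graph $G$ as above and $d\ge3$, choose a partition $\{J_\nu\}$ of $\{1,\dots,n\}$.*

*Step 1)* For each $\nu$, set $I_\nu=N_{d+1}(J_\nu)$ and $A_\nu=P_{I_\nu}AP_{I_\nu}$.

*Step 2)* For each $\nu$, compute $(A_\nu)_+$.

*Step 3)* Return $X=\sum_\nu P_{J_\nu}(A_\nu)_+$.

We make three comments on the algorithm.

(*i*) Step 2 consists of independent problems of order $|I_\nu|$.

(*ii*) Replacing $X$ by $(X+X^\top)/2$ does not increase the error in any unitarily invariant norm. A variant with positive semidefinite output is given for banded matrices in Section 4.

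(*iii*) The partition enters the analysis through two numbers. The *overlap* $\omega$ is the largest number of sets $I_\nu$ that share an index. The *number of colors* $q$ is the least number of classes into which the sets $I_\nu$ can be divided so that each class consists of pairwise disjoint sets. Clearly $\omega\le q$.

**Example 1** *(Grids).* Suppose the indices form a box in $\mathbb Z^D$, two points being adjacent when their $\ell_\infty$ distance is one. A partition into cubes of side $2(d+1)$ gives $q\le2^D$.

**Example 2** *(Planar patterns).* By [7], there is an absolute constant $K$ such that, for every $t>0$, the vertices of any planar graph can be partitioned into sets of diameter at most $Kt$ in the graph, colored with three colors, with sets of equal color at distance greater than $t$. Taking $t=2d+2$ gives $q\le3$ and sets $I_\nu$ of diameter $O(d)$, whatever the vertex degrees are.

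## 3. Convergence analysis

Fix $J$ and $d\ge3$. For $y>0$, let

$$M_y=P_d(A-\mathrm iyI),$$

and let $\Pi_y$ be the orthogonal projector onto $\ker M_y\subseteq\mathbb C^n$. Both depend only on the rows of $A$ in $N_d(J)$. The rank of $M_y$ is always $|N_d(J)|$, so $\Pi_y$ is continuous in $y$.

We first show that vectors in $\ker M_y$ are small on $J$. The starting point is Green's identity, as used for Weyl's circles and Carleman's criterion in the theory of Jacobi matrices [1,4]. Decay estimates for block Jacobi matrices in terms of the norms of the coupling blocks are known, with refinements for commuting blocks [12]. Here we need to keep track of all the singular values, without commutativity.

**Proposition 3.1.** *For every $y>0$ and $r\geq1$,*

$$\|P_J\Pi_y\|_{(r)}\le\sum_{j=1}^r\exp\Big(-\frac d2\operatorname{arsinh}\frac y{g_j}\Big),\tag{6}$$

*where a term with $g_j=0$ is read as zero.*

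**Proof.** Let $\phi\in\ker M_y$, and denote by $\phi_k$ its restriction to $L_k$. For $1\le k\le d$,

$$0=\phi^*P_k(A-\mathrm iyI)\phi=\phi^*P_kAP_k\phi+\phi_k^*C_k\phi_{k+1}-\mathrm iy\|P_k\phi\|^2 .$$

The first term on the right is real, and therefore

$$y\|P_k\phi\|^2=\operatorname{Im}\big(\phi_k^*C_k\phi_{k+1}\big).\tag{7}$$

Put $V_k=P_k(\ker M_y)$, with the Euclidean norm, and consider the maps

$$Z_k:V_{k+1}\to V_{k-1},\qquad Z_kv=P_{k-1}v,\qquad 1\le k\le d.$$

We claim that

$$\sigma_j(Z_k)\le\rho_{kj}:=\exp\Big(-\operatorname{arsinh}\frac y{\sigma_j(C_k)}\Big),\tag{8}$$

with $\rho_{kj}=0$ if $\sigma_j(C_k)=0$.

Write $\sigma=\sigma_j(C_k)$ and $\rho=\rho_{kj}$. By the min-max characterization of singular values, $V_{k+1}$ has a subspace of codimension at most $j-1$ whose elements $P_{k+1}\phi$ satisfy $\|C_k\phi_{k+1}\|\le\sigma\|\phi_{k+1}\|$. On this subspace, (7) gives

$$y\|P_k\phi\|^2\le\sigma\|\phi_k\|\,\|\phi_{k+1}\|.$$

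If $\sigma=0$, it follows that $P_{k-1}\phi=0$. Otherwise $1-\rho^2=2\rho y/\sigma$, and

$$\begin{aligned}\|P_{k-1}\phi\|^2-\rho^2\|P_{k+1}\phi\|^2&=(1-\rho^2)\|P_k\phi\|^2-\|\phi_k\|^2-\rho^2\|\phi_{k+1}\|^2\\&\le-\big(\|\phi_k\|-\rho\|\phi_{k+1}\|\big)^2\le0 .\end{aligned}$$

In both cases $Z_k$ has norm at most $\rho$ on the subspace, which proves (8).

The restriction of $P_J$ to $\ker M_y$ has the same nonzero singular values as $P_J\Pi_y$. It equals $Z_1Z_3Z_5\cdots$ composed with a contraction on the right. It also equals $Z_2Z_4Z_6\cdots$ composed with contractions on both sides. We apply (F1) to each factorization and multiply the two inequalities, obtaining

$$\prod_{j\le r}\sigma_j(P_J\Pi_y)^2\le\prod_{j\le r}\prod_{k=1}^d\rho_{kj}.$$

The function $u\mapsto\operatorname{arsinh}(e^u)$ is convex, so Jensen's inequality gives

$$\prod_{k=1}^d\rho_{kj}\le\exp\big(-d\operatorname{arsinh}(y/g_j)\big).$$

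Now (6) follows from (F2). □

We can now answer the question posed in the introduction.

**Theorem 3.1.** *Let $A\in\mathbb R^{n\times n}$ be symmetric, let $J$ be a nonempty index set and let $d\ge3$. Put $\Gamma=\operatorname{diag}(g_1,\dots,g_n)$, and let $\|\cdot\|$ be any unitarily invariant norm.*

(*i*) *The matrix*

$$Y=\frac12P_JA+\frac1{2\pi}\int_0^\infty P_J\Big(I+\operatorname{Re}\big(M_y^\dagger\overline{M_y}\big)\Big)dy,$$

*which depends only on the rows of $A$ in $N_d(J)$, satisfies*

$$\|P_JA_+-Y\|\le\tfrac12\kappa_d\|\Gamma\|.$$

(*ii*) *If a symmetric $A'\in\mathbb R^{n\times n}$ has the same rows as $A$ in $N_d(J)$, then*

$$\|P_J(A_+-A'_+)\|\le\kappa_d\|\Gamma\|.\tag{9}$$

**Proof.** We have $M_yS_y=P_d(A+\mathrm iyI)=\overline{M_y}$ and $M_y^\dagger M_y=I-\Pi_y$. Hence

$$S_y=M_y^\dagger\overline{M_y}+\Pi_yS_y,$$

and (3) yields

$$P_JA_+-Y=\frac1{2\pi}\int_0^\infty\operatorname{Re}\big(P_J\Pi_yS_y\big)\,dy.\tag{10}$$

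Since $S_y$ is unitary, the $r$-th Ky Fan norm of the integrand is at most the right-hand side of (6). For $g>0$, the substitution $y=g\sinh u$ gives

$$\int_0^\infty\exp\Big(-\frac d2\operatorname{arsinh}\frac yg\Big)dy=g\int_0^\infty e^{-du/2}\cosh u\,\mathrm du=\frac{2d}{d^2-4}\,g .$$

Thus the integral in (10) converges absolutely, and so does the one defining $Y$. Furthermore,

$$\|P_JA_+-Y\|_{(r)}\le\tfrac12\kappa_d\sum_{j\le r}g_j\qquad\text{for all }r.$$

Part (*i*) follows from (F3).

The matrix $A'$ produces the same $M_y$, $\Pi_y$ and $Y$ as $A$. Identity (10) therefore holds for $A'$ with only the unitary factor changed, and so $\|P_JA'_+-Y\|\le\frac12\kappa_d\|\Gamma\|$. The triangle inequality gives (9). □

The right-hand side of (9) does not involve the size of $A-A'$, the diagonal blocks of $A$ or the number of rows in $J$. The last point is the source of the improvement over (1). A long interval of rows of a banded matrix is affected only through the few couplings at its two ends.

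The blocks $C_k$ do not change when $A$ is shifted by a multiple of $I$. Hence (9) extends by integration to every function $f(x)=c_0+c_1x+\int(x-t)_+\,d\mu(t)$, where $\mu$ is a finite signed measure with compact support:

$$\|P_J(f(A)-f(A'))\|\le|\mu|(\mathbb R)\,\kappa_d\|\Gamma\|.$$

This covers clipping and soft thresholding of eigenvalues.

We next add up the local errors.

**Theorem 3.2.** *Let $X$ be the output of Algorithm 2.1, with overlap $\omega$ and $q$ colors. Then, for every diagonal matrix $D$,*

$$\|X-A_+\|_F\le\kappa_d\sqrt{\frac{\omega}{2d}}\;\|A-D\|_F,\tag{11}$$

$$\|X-A_+\|_{S_p}\le q\,\kappa_d\,d^{-1/p}\,\|A-D\|_{S_p},\qquad1\le p\le\infty.\tag{12}$$

**Proof.** For any set $J$, the inequality between geometric and arithmetic means gives

$$\|\Gamma\|_{S_p}^p\le\frac1d\sum_{k=1}^d\|C_k\|_{S_p}^p\quad(p<\infty),\qquad\|\Gamma\|_2\le\max_{1\le k\le d}\|C_k\|_2.\tag{13}$$

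A row of $A$ with index in $N_d(J)$ is supported in $N_{d+1}(J)$, so (9) applies to $A'=P_{d+1}AP_{d+1}$. The blocks $C_1,\dots,C_d$ and their transposes occupy disjoint off-diagonal positions of $A'$. Therefore

$$\big\|P_J\big(A_+-(P_{d+1}AP_{d+1})_+\big)\big\|_F^2\le\frac{\kappa_d^2}{2d}\,\|P_{d+1}(A-D)P_{d+1}\|_F^2.\tag{14}$$

We sum (14) over $J=J_\nu$. Each entry of $A-D$ is counted at most $\omega$ times, and (11) follows.

To prove (12), fix a color. Let $J$ be the union of the sets $J_\nu$ of that color, and let $A'$ be the sum of the corresponding $A_\nu$. These matrices act on disjoint index sets. Hence $P_JX=P_JA'_+$, and $A'$ has the same rows as $A$ in $N_d(J)$.

Put $\ell(i)=\min\{\operatorname{dist}_G(i,J),d+2\}$ and $U_\theta=\operatorname{diag}(e^{\mathrm i\theta\ell(i)})$. The matrix

$$\frac1{2\pi}\int_0^{2\pi}e^{\mathrm i\theta}\,U_\theta(A-D)U_\theta^*\,d\theta$$

has $S_p$ norm at most $\|A-D\|_{S_p}$. It retains exactly the entries $a_{ij}$ with $\ell(j)=\ell(i)+1$. Its blocks lie in disjoint rows and disjoint columns, so its singular values include those of $C_1,\dots,C_d$, with multiplicities. By (9) and (13),

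$$\|P_J(X-A_+)\|_{S_p}\le\kappa_d\,d^{-1/p}\|A-D\|_{S_p}.$$

Summing over the colors gives (12). □

In particular, the rate $d^{-1-1/p}$ holds on grids of any fixed dimension and on all planar patterns, with the partitions of Examples 1 and 2.

## 4. Symmetric banded matrices

Suppose that $a_{ij}=0$ for $|i-j|>b$, where $b\ge1$. Let $i$ and $j$ be adjacent in $G$ when $0<|i-j|\le b$, and put $h=(d+1)b$. We divide the indices into consecutive intervals $J_\nu$ of length $2h$, the last one possibly shorter.

**Theorem 4.1.** *Let $A$ be real symmetric with semi-bandwidth $b$, and let $d\ge4$. With the partition above, Algorithm 2.1 projects blocks of order at most $4h$. Its output has semi-bandwidth less than $3h$ and satisfies*

$$\|X-A_+\|_F\le d^{-3/2}\|A\|_F,\qquad\|X-A_+\|_{S_p}\le2\,d^{-1-1/p}\|A\|_{S_p}\quad(1\le p\le\infty).$$

**Proof.** The set $I_\nu$ extends $J_\nu$ by at most $h$ indices on each side, which gives the claims on order and bandwidth. Two sets $I_\nu$ whose labels have the same parity are disjoint, so $\omega\le q\le2$. Now apply Theorem 3.2 with $D=0$, together with (5). □

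For $0<\epsilon<1$, the choice $d=\max\{4,\lceil\epsilon^{-2/3}\rceil\}$ gives an error at most $\epsilon\|A\|_F$. With the usual cubic count for a dense eigendecomposition, the cost is $O(nh^2)=O(nb^2\epsilon^{-4/3})$ flops.

The blocks may instead be treated by the iteration of [11], now without any band reduction. For a nonzero block $F$ of order $m$, take $\alpha=\|F\|_F$ and

$$B_0=\frac{F+\alpha I}{2\alpha},\qquad B_{k+1}=3B_k^2-2B_k^3 .$$

Each eigenvalue $x_k\in[-1,1]$ of $2B_k-I$ keeps its sign and obeys

$$1-x_{k+1}^2=(1-x_k^2)^2(1-x_k^2/4)\le(1-x_k^2)^2.$$

Hence $|x_0|(1-|x_k|)\le|x_0|\exp(-2^kx_0^2)\le2^{-k/2}$, and so

$$\|B_kF-F_+\|_F\le\tfrac12\sqrt m\,2^{-k/2}\|F\|_F .$$

Since $m\le4h$ and $\omega\le2$, performing $\lceil\log_2(4h/\epsilon^2)\rceil$ iterations on each block adds at most $\epsilon\|A\|_F$ to the total error, in exact arithmetic. This number of iterations depends neither on $n$ nor on the spectrum.

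Some applications need an output that lies in the cone. For this purpose we join the blocks by a quadratic partition of unity, as in IMS localization [10]. For $\nu\in\mathbb Z$, let

$$w_\nu(t)=\begin{cases}\cos\big(\frac\pi2(t/h-\nu)\big),&|t-\nu h|<h,\\0,&\text{otherwise},\end{cases}$$

and $W_\nu=\operatorname{diag}(w_\nu(1),\dots,w_\nu(n))$. Let $K_\nu$ be the set of indices with $w_\nu(i)\ne0$, and let $\hat A_\nu$ be the principal submatrix of $A$ on $N_{d+1}(K_\nu)$, padded with zeros. Labels with $K_\nu$ empty are omitted. These submatrices again have order at most $4h$.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, the matrix $\hat X=\sum_\nu W_\nu(\hat A_\nu)_+W_\nu$ is positive semidefinite, has semi-bandwidth less than $2h$, and satisfies*

$$\|\hat X-A_+\|_F\le24\,d^{-3/2}\|A\|_F.$$

**Proof.** Only the error bound needs a proof. We first show that, for every real $m>0$,

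$$\tau(m):=\sum_{|i-j|>m}(A_+)_{ij}^2\le92\,(b/m)^3\|A\|_F^2.\tag{15}$$

If $m\ge15b$, then $d'=\lfloor m/(3b)\rfloor-1\ge4$ and $3(d'+1)b\le m\le4.5\,d'b$. In this case (15) follows from Theorem 4.1 applied with $d'$.

If $m<15b$, let $R=\operatorname{diag}(1,\dots,n)$. The function $x_+$ is 1-Lipschitz, so in an eigenbasis of $A$ one sees that $\|RA_+-A_+R\|_F\le\|RA-AR\|_F\le b\|A\|_F$. Thus $\tau(m)\le(b/m)^2\|A\|_F^2$, which again implies (15).

Now write $\hat X-A_+=E_1+E_2$, where

$$E_1=\sum_\nu W_\nu\big((\hat A_\nu)_+-A_+\big)W_\nu,\qquad E_2=\sum_\nu W_\nu A_+W_\nu-A_+ .$$

We have $\sum_\nu w_\nu(t)^2=1$, and each index belongs to at most four of the sets $N_{d+1}(K_\nu)$. The Cauchy–Schwarz inequality in each entry, followed by (14) and (5), gives

$$\|E_1\|_F^2\le\sum_\nu\big\|P_{K_\nu}\big((\hat A_\nu)_+-A_+\big)\big\|_F^2\le2d^{-3}\|A\|_F^2.$$

The vector $w(t)=(w_\nu(t))_\nu$ is nonnegative and moves on the unit sphere with speed $\pi/(2h)$. Consequently, with $H=\sqrt8\,h/\pi\ge0.9\,db$,

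$$0\le1-w(i)^\top w(j)=\tfrac12\|w(i)-w(j)\|^2\le\min\{1,(i-j)^2/H^2\}.$$

Since $(E_2)_{ij}=(w(i)^\top w(j)-1)(A_+)_{ij}$, it follows from (15) that

$$\|E_2\|_F^2\le\int_0^H\frac{4m^3}{H^4}\,\tau(m)\,\mathrm dm\le368\,\frac{b^3}{H^3}\|A\|_F^2\le505\,d^{-3}\|A\|_F^2.$$

Finally, $\sqrt2+\sqrt{505}<24$. □

## 5. Worst-case examples

We now test the bounds on explicit matrices. Section 5.1 concerns the constant in Theorem 3.1, Section 5.2 the exponents in Section 4, and Section 5.3 the limits of polynomial filters.

Let $T_N$ be the tridiagonal matrix of order $N$ with zero diagonal and unit off-diagonal entries. Its eigenvalues are $2\cos\theta_l$, where $\theta_l=l\pi/(N+1)$, with eigenvectors $(\sin j\theta_l)_j$. The Fourier coefficients $c_k=\frac1\pi\int_0^\pi|2\cos\theta|\cos k\theta\,d\theta$ vanish for odd $k$, and

$$c_k=-\frac4\pi\,\frac{(-1)^{k/2}}{k^2-1}\qquad\text{for even }k.\tag{16}$$

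### 5.1. The locality constant

**Proposition 5.1.** *Let $d\ge3$ and $g_1\ge\dots\ge g_b\ge0$. There are $A$, $A'$ and $J$ as in Theorem 3.1(ii), for which the sequence in (4) is $g_1,\dots,g_b,0,\dots$, such that*

$$\|P_J(A_+-A'_+)\|_{S_1}\ge\frac{2}{\pi(d+3)}\|\Gamma\|_{S_1}$$

*and, in every unitarily invariant norm,*

$$\|P_J(A_+-A'_+)\|\ge\frac1{30d}\|\Gamma\|.$$

**Proof.** Suppose first that $b=1$ and $g_1=1$. Take $A=T_N$, $A'=0\oplus T_{N-1}$ and $J=\{d+3,\dots,N\}$, with $G$ the path. Then $N_d(J)=\{3,\dots,N\}$, the two matrices agree in these rows, and $C_k=[1]$ for $1\le k\le d$.

Let $\Delta=P_J(A_+-A'_+)=\frac12P_J(|A|-|A'|)$. For fixed $i\in J$ and $j\geq1$, the eigenvector expansions of the $(i,j)$ entries are Riemann sums. As $N\to\infty$,

$$|A|_{ij}\to c_{i-j}-c_{i+j},\qquad|A'|_{ij}\to c_{i-j}-c_{i+j-2}.$$

If $k=i+j$ is even, (16) gives

$$\Delta_{ij}\to\frac2\pi(-1)^{k/2}\Big(\frac1{(k-2)^2-1}+\frac1{k^2-1}\Big).\tag{17}$$

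The trace norm is at least the sum of the moduli of any entries lying in distinct rows and columns. We use the positions $(d+3+t,\,j_0+t)$, $t\ge0$, where $j_0\in\{1,2\}$ makes $k_0=d+3+j_0$ even. The resulting series telescopes, and

$$\liminf_{N\to\infty}\|\Delta\|_{S_1}\ge\frac1\pi\Big(\frac1{k_0-3}+\frac1{k_0-1}\Big)>\frac2{\pi(d+3)}.$$

Next consider the $d\times d$ submatrix with even $i\in[d+3,3d+2]$ and even $j\in[2,2d]$. There $k\le6d$, so the limits in (17) have sign $(-1)^{i/2}(-1)^{j/2}$ and modulus at least $1/(9\pi d^2)$. Hence $\|\Delta\|_2\ge1/(30d)$ for large $N$.

In the general case, take the Kronecker products of $A$ and $A'$ with $\operatorname{diag}(g_1,\dots,g_b)$, using $b$ disjoint copies of the path and of $J$. The difference becomes $\Delta\otimes\operatorname{diag}(g_1,\dots,g_b)$. Its trace norm is $\|\Delta\|_{S_1}\sum_jg_j$, and its $j$-th singular value is at least $\|\Delta\|_2\,g_j$. □

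Any rule that sees only the rows in $N_d(J)$ returns the same answer for $A$ and $A'$. On one of them it therefore errs by at least half of the amounts above. Together with Theorem 3.1(*i*), this shows that the smallest worst-case trace norm error of such a rule, relative to $\|\Gamma\|_{S_1}$, lies between

$$\frac1{\pi(d+3)}\qquad\text{and}\qquad\frac d{\pi(d^2-4)}.$$

It is thus asymptotic to $1/(\pi d)$. In the example, $A'$ is exactly the block used by Algorithm 2.1, so the worst-case error of that block is asymptotic to $2/(\pi d)$.

The spectral projector $P_+$ onto the positive eigenspace, which is the object computed in [11], obeys no such bound. For odd $N$, the matrix $T_N$ has the unit null vector $u$ proportional to $(1,0,-1,0,\dots)^\top$. As $\delta\downarrow0$, the difference between the projectors of $T_N\pm\delta e_1e_1^\top$ tends to $uu^\top$. With $J$ as above and $d$ fixed, $\|P_Juu^\top\|_2\to1$ as $N\to\infty$.

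### 5.2. Banded approximations

**Proposition 5.2.** *Let $m\ge b\ge1$ be integers and let $A=T_N\otimes I_b$, which has semi-bandwidth $b$. If $N$ is large enough, every matrix $X$ of semi-bandwidth at most $m$ satisfies*

$$\|X-A_+\|_{S_p}\ge\frac1{120}\Big(\frac bm\Big)^{1+1/p}\|A\|_{S_p},\qquad1\le p\le\infty.$$

**Proof.** Put $n=Nb$ and $M=\lceil m/(2b)\rceil\le m/b$. Consider

$$f(\theta)=\sum_{|l|<M}\Big(1-\frac{|l|}M\Big)(-1)^le^{\mathrm i(4M+2l)\theta}.$$

Its modulus is the Fejér kernel at $2\theta+\pi$, so it has mean $1$ and maximum $M$. The Toeplitz matrix of order $N$ with symbol $f$ is the real matrix

$$F=\frac1{2\pi}\int_0^{2\pi}f(\theta)\,v_\theta v_\theta^*\,d\theta,\qquad v_\theta=(e^{-\mathrm ij\theta})_{j=1}^N .$$

It satisfies $\|F\|_{S_1}\le N$ and $\|F\|_2\le M$. If $p'$ is the exponent conjugate to $p$, then $\|F\otimes I_b\|_{S_{p'}}\le n^{1/p'}M^{1/p}$.

The nonzero diagonals of $F$ have indices $k$ with $2M<k<6M$. Since $2Mb\geq m$, the matrix $F\otimes I_b$ is orthogonal to $X$ in the trace inner product $\langle\cdot,\cdot\rangle$.

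The mean of the $k$-th diagonal of $|T_N|$ tends to $c_k$. Indeed, the corresponding statement is immediate for a polynomial in $T_N$, and it extends to $|x|$ by uniform approximation on $[-2,2]$. By (16),

$$\lim_{N\to\infty}\frac1n\big|\langle F\otimes I_b,A_+\rangle\big|=\frac2\pi\sum_{|l|<M}\frac{1-|l|/M}{(4M+2l)^2-1}\ge\frac1{18\pi M}>\frac1{60M}.$$

For large $N$, Hölder's inequality now gives $\|X-A_+\|_{S_p}\ge n^{1/p}M^{-1-1/p}/60$. The claim follows because $\|A\|_{S_p}\le2n^{1/p}$. □

Hence, for $0<\epsilon<1/120$, the least semi-bandwidth that guarantees an error $\epsilon\|A\|_F$ for all symmetric matrices of semi-bandwidth $b$, of any order, is $\Theta(b\epsilon^{-2/3})$. By Theorem 4.2, the same holds if the approximation must be positive semidefinite.

### 5.3. Polynomial filters

A polynomial of degree $d$ in $A$ also uses only information within distance $d$. Even when it is fitted to the matrix, it cannot match (2).

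**Proposition 5.3.** *There is an absolute constant $c>0$ such that, for every $d\ge1$, there are nonzero diagonal matrices $A$ and $\tilde A$, the latter of order $\tilde n$, with*

$$\|\mathcal P(A)-A_+\|_F\ge\frac1{10}\|A\|_F,\qquad\|\mathcal P(\tilde A)-\tilde A_+\|_F\ge\frac cd\sqrt{\tilde n}\,\|\tilde A\|_2$$

*for every real polynomial $\mathcal P$ of degree at most $d$.*

**Proof.** For the first claim we adapt Stieltjes' example of an indeterminate moment problem [17]. Let $Z$ be a normal variable with mean $0$ and variance $\pi/2$, and let $x=\pm e^Z$ with an independent fair sign. Since

$$\mathbb E[e^{kZ}\sin Z]=e^{\pi(k^2-1)/4}\sin(k\pi/2),$$

we have $\mathbb E[x^k\sin Z]=0$ for all integers $k\ge0$, whereas $\mathbb E[x_+\sin Z]=1/2$. Therefore, for every polynomial $\mathcal P$,

$$\mathbb E\big[(\mathcal P(x)-x_+)^2\big]\ge\frac14>\frac{e^\pi}{100}=\frac{\mathbb E[x^2]}{100}.$$

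The Gram matrix of $1,x,\dots,x^d$ is nonsingular, so the least-squares residual in degree $d$ depends continuously on the inner products of $1,x,\dots,x^d,x_+$. By the law of large numbers, we may take for the diagonal of $A$ a sufficiently long sample of $x$.

For the second claim, let $e_d$ be the error of best uniform approximation to $x_+$ on $[-1,1]$ in degree $d$. Bernstein [5] proved that $e_d\ge c'/d$ for an absolute $c'>0$. By the alternation theorem, there are $d+2$ points $x_j\in[-1,1]$ and numbers $\mu_j$ with $\sum|\mu_j|=1$ such that

$$\sum_j\mu_j\big((x_j)_+-\mathcal P(x_j)\big)=e_d\qquad\text{whenever }\deg\mathcal P\le d.$$

Let $\tilde A$ have the eigenvalue $x_j$ with multiplicity $\lceil(d+2)|\mu_j|\rceil$. Then $\tilde n\le2(d+2)$ and $\|\tilde A\|_2\le1$. The Cauchy–Schwarz inequality gives $\|\mathcal P(\tilde A)-\tilde A_+\|_F^2\ge(d+2)e_d^2\ge\tilde n\,e_d^2/2$. □

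## 6. Conclusions and future work

The projection of a sparse symmetric matrix onto the positive semidefinite cone depends only weakly on distant entries, whatever the spectrum is. The dependence is controlled by the singular values of the coupling blocks, with a constant that is asymptotically exact in the trace norm. For banded matrices, projecting overlapping blocks therefore attains the best worst-case rate available to banded approximations in every Schatten norm. It also allows the iteration of [11] to be run without band reduction, at a cost linear in $n$ for fixed bandwidth and accuracy.

Our results concern exact arithmetic, and we have not carried out numerical experiments. The optimal constant in (9) for the Frobenius norm remains open; we have determined it only up to an absolute factor. It would also be useful to evaluate efficiently the matrix $Y$ of Theorem 3.1, whose error bound is half that of a truncated block.
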